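# The Detection–Secrecy Tradeoff in Distributed Detection: An Exact Solution for Wideband Gaussian Links and a Factor-Two Solution for Binary Symmetric Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest miss exponent that a fusion center (FC) can attain when the Kullback–Leibler (KL) divergence at an eavesdropper (Eve) is constrained. The sensors have conditionally independent observations and separate links, and they share no key or randomness. They need not be identical, and they may use arbitrary stochastic block encoders. For Gaussian links with an energy limit on every codeword and unlimited bandwidth, we determine the whole tradeoff. It reduces to a concave allocation problem with a closed-form curve for each link. The converse is a sharp, dimension-free bound on the FC's divergence in terms of Eve's. For binary symmetric links, we determine the curve within a factor $\min\{2,1+3(1-2q)\}$, where $q$ is Eve's crossover probability, and exactly under an explicit condition on the parameters.

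**Index Terms.** Distributed detection, eavesdroppers, error exponents, Kullback–Leibler divergence, wiretap channel.

## I. Introduction

In distributed detection, sensors report on a binary hypothesis and an FC makes the decision. When secrecy is not required, likelihood-ratio quantizers are the best quantizers [1]. Wireless reports can be overheard, however, and the designer then needs to know how well the FC can detect when Eve must detect poorly.

Several works address this question for particular classes of sensor rules; see the survey [2]. Marano *et al.* [3] treated censoring sensors and an Eve who sees only whether a sensor transmits. Nadendla *et al.* [4] let Eve receive the reports themselves. Nadendla and Varshney [5] posed the problem that we take up: maximize the KL divergence at the FC subject to a limit on the divergence at Eve. They studied sample-by-sample binary quantizers over binary symmetric channels (BSCs), obtaining likelihood-ratio quantizers for identical sensors and a greedy allocation of the limit otherwise. In that class, zero divergence at Eve forces zero divergence at the FC. Guo *et al.* [6], [7] studied the ratio of the two divergences, and showed that it can be unbounded when the FC's links are noiseless.

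Block codes can do better. Wiretap codes [8]–[10] deliver a local decision secretly and with exponentially small error, so a positive exponent is possible at zero leakage if Eve's link is noisier. They give only lower bounds on the optimal exponent. Other work on coded hypothesis testing protects the observations [11], [12] or the fact of transmission [13]. Guo and Bloch [14] limit an eavesdropper's detection exponent in a sensing model and give an achievable region. To our knowledge, the optimum of the problem in [5] over all encoders has not been determined for Gaussian or binary symmetric links with a noisier Eve.

In this paper, we determine it for wideband Gaussian links. Let $d_i$ be the divergence of one observation at sensor $i$, and let $a_i$ and $b_i$ be the gains of its link to the FC and to Eve. If Eve's divergence per sample is limited to $\alpha$, the optimal exponent is

$$\max_{\alpha_1+\dots+\alpha_N\le\alpha}\ \sum_{i=1}^N\min\{d_i,F_i(\alpha_i)\},$$

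with explicit concave functions $F_i$ (Lemma 2 and Theorem 1). At $\alpha=0$ it equals $\sum_i\min\{d_i,a_i(a_i-b_i)^+\}$. For the BSCs of [5], the same method determines $F_i$ within a factor that is at most two and tends to one as Eve's link becomes very noisy. It is exact on an open set of parameters (Theorem 2). We do not close the BSC gap in general. We show that optimality of our codes for all BSCs would imply that the Gilbert–Varshamov bound is tight.

The main new step is the converse. Strong data processing inequalities [15] bound what survives additional noise. We need a bound in the opposite direction, valid for two arbitrary input laws. We obtain it by drawing a codeword from Eve's posterior under the wrong hypothesis and using it to explain the FC's observation. Couplings were used to compare divergences in [16], and our factor-two bound is in that spirit. The sharp bound also uses the monotonicity of the posterior mean.

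The codes are built from known parts. The value $a(a-b)$ is Forney's decision-feedback exponent [17] at a rate equal to Eve's capacity. Our code for large $\alpha$ resembles the special-message codes of [18].

Section II states the problem and reduces it to a single link. Section III solves the Gaussian case, Section IV treats BSCs, and Section V concludes. Supporting proofs are in the appendices.

## II. System Model and Problem Formulation

Sensor $i\in\{1,\dots,N\}$ observes $T$ i.i.d. samples, with law $p_{i,0}$ under $H_0$ and $p_{i,1}$ under $H_1$. Given the hypothesis, the observations are independent across sensors. We assume that $d_i=D(p_{i,0}\|p_{i,1})<\infty$. Logarithms are natural.

Each sensor maps its $T$ samples to a channel input $X$ by an arbitrary Markov kernel, using private randomness. The encoders are known to the FC and to Eve. The links are independent, and each has one of two forms.

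- **Gaussian link.** The input is $X\in\mathbb R^m$ with $\|X\|^2\le T$, where the designer may choose any finite $m$. The FC receives $aX$ and Eve receives $bX$, each in standard Gaussian noise, with $a,b>0$.
- **BSC link.** The input is $X\in\{\pm1\}^T$. The crossover probability is $p$ for the FC and $q$ for Eve, with $p,q\in(0,\frac12)$.

Let $P_F$ and $P_M$ be the FC's false-alarm and miss probabilities. Let $\mathcal D_{FC}$ and $\mathcal D_E$ be the divergences, of $H_0$ from $H_1$, of everything that the FC and Eve receive.

**Problem 1.** Find the supremum $E^*(\alpha)$ of the numbers $E$ for which some sequence of encoders and FC tests satisfies

$$P_F\to0,\qquad \liminf_{T\to\infty}-\frac1T\log P_M\ge E,\qquad \limsup_{T\to\infty}\frac{\mathcal D_E}{T}\le\alpha .$$

For one link, a *pair of length $n$* consists of two laws $P,Q$ on the inputs allowed when $T=n$. Write $Y$ and $Z$ for the outputs at the FC and at Eve, and set

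$$D_{FC}=D(P_Y\|Q_Y),\qquad D_E=D(P_Z\|Q_Z).$$

Let $\mathcal R$ be the closure of the set of points $(D_E/n,D_{FC}/n)$, over all pairs of all lengths. Define

$$F(\alpha)=\max\{y:(x,y)\in\mathcal R,\ x\le\alpha\}.$$

Put $L_x=\log\frac{1-x}{x}$. By convexity of divergence, $D_{FC}\le nK$, where $K=2a^2$ for a Gaussian link and $K=(1-2p)L_p$ for a BSC link. A similar bound holds for $D_E$, so $\mathcal R$ is compact. Concatenating pairs shows that $\mathcal R$ is convex. Hence $F$ is concave, nondecreasing and continuous on $[0,\infty)$.

**Lemma 1.** *If $F_i$ is the function of link $i$, then*

$$E^*(\alpha)=\max\Big\{\sum_{i=1}^N\min\{d_i,F_i(\alpha_i)\}:\ \alpha_i\ge0,\ \sum_i\alpha_i\le\alpha\Big\}.\tag{1}$$

*The value is unchanged if we require only that no sequence of tests at Eve with vanishing false-alarm probability has a miss exponent, defined as a lower limit, above $\alpha$.*

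*Proof.* Call the right side $\Phi(\alpha)$. It is continuous and nondecreasing. Both divergences add over sensors. The contribution of sensor $i$ to $\mathcal D_{FC}$ is at most $Td_i$ by data processing, and at most $TF_i(D_{E,i}/T)$ by definition. Data processing through the FC's test then gives

$$(1-P_F)\log\frac1{P_M}-\log2\le\mathcal D_{FC}\le T\,\Phi(\mathcal D_E/T).\tag{2}$$

Thus $E^*\le\Phi$.

For the other direction, fix an allocation and a small $\varepsilon>0$. Sensors with $d_i=0$ send a constant and are ignored. For each other sensor, choose a pair $(P_i,Q_i)$ of length $n_i$ with $D_E/n_i\le\alpha_i+\varepsilon$ and $D_{FC}/n_i\ge F_i(\alpha_i)-\varepsilon$.

By Stein's lemma [19], the sensor has a local test with false-alarm probability $e_0\to0$ and miss probability $e_1\le e^{-T(d_i-\varepsilon)}$. It sends $\lfloor T/n_i\rfloor$ independent blocks, drawn from $P_i$ if it decides $H_0$ and from $Q_i$ otherwise. Any remaining symbols are fixed.

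Let $A$ and $B$ be Eve's output laws given the two decisions. For large $T$, her pair of laws under $(H_0,H_1)$ is the convex combination

$$(1-e_0-e_1)(A,B)+e_1(A,A)+e_0(B,B).$$

Its divergence is at most $D(A\|B)\le T(\alpha_i+\varepsilon)$.

The FC applies Stein's test to the blocks on each link, and accepts $H_0$ only if all these tests do. Then $P_F\to0$ and, for large $T$,

$$P_M\le\prod_i\big(e^{-T(d_i-\varepsilon)}+e^{-T(F_i(\alpha_i)-2\varepsilon)}\big).$$

Letting $\varepsilon\to0$ slowly proves (1). The last assertion is proved in Appendix A. ∎

It remains to find $F$. One case is simple.

**Lemma 2.** *If Eve's link is at least as good as the FC's, that is, $b\ge a$ or $q\le p$, then $F(\alpha)=\min\{\alpha,K\}$.*

*Proof.* Data processing gives $D_{FC}\le D_E$, and hence the upper bound. For the lower bound, take an input $x$ with $\|x\|^2=n$. Let $P$ be the point mass at $x$. Let $Q$ put mass $e^{-n\alpha}$ on $x$ and the rest on $-x$. Then $D_E\le D(P\|Q)=n\alpha$. If $\ell$ is the FC's log-likelihood ratio of $x$ against $-x$, then $D_{FC}\ge\mathbb E\min\{n\alpha,\ell\}-\log2$. Finally, $\ell/n\to K$ in $L^1$. ∎

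## III. Optimal Encoder Design in the Presence of Gaussian Links

Throughout this section $a>b$, unless stated otherwise. For constants $S,M>0$, define

$$g(s)=S\max\{1,s\}+Ms,\qquad s_1=\frac{2M}{S+2M},\qquad s_2=2-s_1 .$$

The least concave majorant of $v\mapsto g(\sqrt v)$ on $[0,\infty)$ is the increasing function

$$\Psi(v)=\begin{cases}S+M\sqrt v,&\sqrt v\le s_1,\\[2pt] \dfrac{(S+M)^2}{S+2M}+\dfrac{S+2M}{4}\,v,&s_1\le\sqrt v\le s_2,\\[6pt] (S+M)\sqrt v,&\sqrt v\ge s_2.\end{cases}\tag{3}$$

Indeed, the middle expression exceeds the first by $\frac14(S+2M)(\sqrt v-s_1)^2$ and the third by $\frac14(S+2M)(\sqrt v-s_2)^2$, so it is their common tangent. In this section we take

$$S=a(a-b),\qquad M=b(a-b).$$

### A. A Bound for All Encoders

Fix a pair $(P,Q)$ of length $n$. Let $X\sim P$, and let $G$ be an independent standard Gaussian vector. The divergences depend only on the marginal channels, so we may use the same noise at both receivers:

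$$Y=aX+G,\qquad Z=bX+G.$$

Given $(X,G)$, draw $X'$ from the posterior law of the input given $Z$, computed with the prior $Q$. Put

$$\mu=\mathbb EX,\qquad \mu'=\mathbb EX',\qquad V=bX'-Z.$$

**Lemma 3.** *The following hold.*

*(a)* $D_{FC}-D_E\le(a-b)\big[a\,(n-\mathbb E\langle X,X'\rangle)+\mathbb E\langle V,X'\rangle\big]$.

*(b)* $D_E\ge\mathbb E\big[\langle V,\xi(X')\rangle-\frac12\|\xi(X')\|^2\big]$ *for every bounded measurable vector function $\xi$ on the input set.*

*(c)* $\mathbb E\langle X,X'\rangle\ge\langle\mu,\mu'\rangle$.

*Proof.* For an input law $R$ and a gain $c$, the density of the output relative to pure noise is

$$\Lambda_R^c(y)=\int e^{c\langle x,y\rangle-c^2\|x\|^2/2}\,R(dx).$$

(a) We have $\mathbb E\log\Lambda_P^c(cX+G)=\frac{c^2}2\mathbb E\|X\|^2-I(X;cX+G)$. The mutual information is nondecreasing in $c$, so

$$\mathbb E\log\frac{\Lambda_P^a(Y)}{\Lambda_P^b(Z)}\le\frac{a^2-b^2}2\,\mathbb E\|X\|^2.\tag{4}$$

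By the definition of $X'$,

$$\frac{\Lambda_Q^a(Y)}{\Lambda_Q^b(Z)}=\mathbb E\Big[e^{\langle X',\,aY-bZ\rangle-(a^2-b^2)\|X'\|^2/2}\,\Big|\,X,G\Big].$$

Here $aY-bZ=(a^2-b^2)X+(a-b)G$. Take logarithms, apply Jensen's inequality, and subtract the result from (4). This gives

$$\frac{D_{FC}-D_E}{a-b}\le\frac{a+b}2\,\mathbb E\|X-X'\|^2-\mathbb E\langle G,X'\rangle .$$

Since $G=b(X'-X)-V$, the right side equals

$$\frac{a+b}2\mathbb E\|X\|^2+\frac{a-b}2\mathbb E\|X'\|^2-a\,\mathbb E\langle X,X'\rangle+\mathbb E\langle V,X'\rangle .$$

Both squared norms are at most $n$, which proves (a).

(b) Consider the reference law in which $X'\sim Q$ is sent and $Z$ is Eve's output. The actual law of $(X',Z)$ has the same conditional law of $X'$ given $Z$. Its divergence from the reference law is therefore $D_E$. Under the reference law, $V$ is standard Gaussian and independent of $X'$, so $\exp(\langle V,\xi(X')\rangle-\frac12\|\xi(X')\|^2)$ has mean one. Now apply the variational inequality $D(A\|B)\ge\mathbb E_A\phi-\log\mathbb E_Be^\phi$.

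(c) The posterior mean $f(z)=\mathbb E[X'|Z=z]$ is the gradient of the convex function $b^{-1}\log\Lambda_Q^b$. Hence

$$\big\langle X-\mu,\ f(bX+G)-f(b\mu+G)\big\rangle\ge0 .$$

The vector $f(b\mu+G)$ is independent of $X$. Taking expectations gives $\mathbb E\langle X-\mu,X'\rangle\ge0$. ∎

**Proposition 1.** *Let $a>b$. In every dimension, any two laws on the ball $\|x\|^2\le n$ satisfy*

$$D_{FC}\le D_E+n\,\Psi\Big(\frac{2D_E}{nb^2}\Big).$$

*Proof.* Split the energy of $X'$ into the weights

$$w_1=\tfrac1n\mathbb E\|X'-\mu'\|^2,\qquad w_2=\tfrac1n\|\mu'\|^2,\qquad w_0=1-w_1-w_2\ge0 .$$

Set $u_0=0$, and define $u_1,u_2$ by

$$\mathbb E\langle V,X'-\mu'\rangle=nb\,w_1u_1,\qquad \mathbb E\langle V,\mu'\rangle=nb\,w_2u_2,$$

with $u_k=0$ when $w_k=0$. Apply Lemma 3(b) with $\xi(x)=bu_1(x-\mu')+bu_2\mu'$. It gives

$$\sum_kw_ku_k^2\le\frac{2D_E}{nb^2}.\tag{5}$$

Since $\mathbb EV=b(\mu'-\mu)$, we have $\langle\mu,\mu'\rangle=nw_2(1-u_2)$. Parts (a) and (c) of Lemma 3 now give

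$$\begin{aligned}\frac{D_{FC}-D_E}n&\le w_0S+w_1(S+Mu_1)+w_2(S+M)u_2\\&\le\sum_kw_k\,g(|u_k|)\le\Psi\Big(\sum_kw_ku_k^2\Big).\end{aligned}\tag{6}$$

Combine (5) and (6). ∎

### B. Codes that Attain the Bound

An *orthogonal code with parameter $v\ge0$* is the uniform law on $m=\lceil e^{nv^2/2}\rceil$ orthogonal vectors of equal norm in $\mathbb R^m$. Let $O_c$ be its output law when each vector is received with norm $c\sqrt n$. Let $\mathcal N$ be the law of the noise alone. The next lemma is a form of the standard random energy model calculation [20]. It is proved in Appendix B.

**Lemma 4.** *If $0\le v\le c$, then as $n\to\infty$,*

$$\tfrac1nD(O_c\|\mathcal N)\to\tfrac12(c^2-v^2),\qquad \tfrac1nD(\mathcal N\|O_c)\to\tfrac12(c-v)^2 .$$

*If $v>c$, both divergences are exponentially small in $n$.*

**Proposition 2.** *For $0\le s\le2$, we have $F(b^2s^2/2)\ge b^2s^2/2+g(s)$.*

*Proof.* First let $s\le1$. Take $P$ and $Q$ to be orthogonal codes of energy $n$ on disjoint sets of coordinates, with parameters $b$ and $b(1-s)$ respectively. The divergence adds over the two sets. By Lemma 4, its normalized limit at gain $c\in\{a,b\}$ is

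$$\tfrac12(c^2-b^2)+\tfrac12(c-b+bs)^2 .$$

This is $b^2s^2/2$ at $c=b$, and $b^2s^2/2+S+Ms$ at $c=a$.

Now let $s\ge1$, and put $\sigma^2=1-(s-1)^2$. Under $Q$, the first coordinate is $-\sqrt n$ and all others are zero. Under $P$, the first coordinate is $(s-1)\sqrt n$, and the others carry an orthogonal code of energy $\sigma^2n$ with parameter $b\sigma$. The limit at gain $c$ is

$$\tfrac12c^2s^2+\tfrac12(c^2-b^2)\sigma^2 .$$

This is $b^2s^2/2$ at $c=b$. Since $s^2+\sigma^2=2s$, it is $b^2s^2/2+(S+M)s$ at $c=a$. ∎

**Theorem 1.** *Consider a Gaussian link with unlimited bandwidth and $a>b$. Put*

$$\alpha'=\frac{2b^4}{(a+2b)^2},\qquad\alpha''=\frac{2b^2(a+b)^2}{(a+2b)^2}.$$

*Then*

$$F(\alpha)=\begin{cases}\alpha+(a-b)\big(a+\sqrt{2\alpha}\big),&0\le\alpha\le\alpha',\\[4pt] \dfrac{(a-b)(a+b)^2}{a+2b}+\dfrac{a(a+b)}{2b^2}\,\alpha,&\alpha'\le\alpha\le\alpha'',\\[8pt] \alpha+\dfrac{a^2-b^2}{b}\sqrt{2\alpha},&\alpha''\le\alpha\le2b^2,\\[6pt] 2a^2,&\alpha\ge2b^2.\end{cases}\tag{7}$$

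*Consequently, (1), (7) and Lemma 2 solve Problem 1 for every network of Gaussian links.*

*Proof.* For $\alpha\le2b^2$, formula (7) is $\alpha+\Psi(2\alpha/b^2)$. Proposition 1 gives the upper bound. Proposition 2 attains it on the first and third intervals, and concavity of $F$ gives the second. For $\alpha\ge2b^2$, we have $2a^2=F(2b^2)\le F(\alpha)\le K=2a^2$. ∎

### C. Allocation and Discussion

**Corollary 1.** *For every network of Gaussian links, with any gains,*

$$E^*(0)=\sum_i\min\{d_i,\ a_i(a_i-b_i)^+\}.$$

*This exponent is attainable with the unnormalized divergence $\mathcal D_E$ tending to zero. If $d_i>a_i(a_i-b_i)>0$ for every $i$, then for all sufficiently small $\alpha$,*

$$E^*(\alpha)=E^*(0)+\alpha+\Big(2\alpha\sum_i(a_i-b_i)^2\Big)^{1/2},$$

*and the optimal $\alpha_i$ are proportional to $(a_i-b_i)^2$.*

*Proof.* The first formula follows from Theorem 1 and Lemmas 1 and 2. Appendix C gives $\mathcal D_E\to0$. For small $\alpha$, every link is on the first branch of (7) and no cap $d_i$ is reached. The last formula then follows from the Cauchy–Schwarz inequality. ∎

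For general $\alpha$, the allocation (1) is a separable concave program, so it can be solved with one Lagrange multiplier. In the regime of Corollary 1, every sensor receives a share of any positive budget. This differs from the greedy rule of [5], which spends the budget on a few sensors and silences the others.

The capacities of the two channels are $C_{FC}=a^2/2$ and $C_E=b^2/2$. In these terms,

$$F(0)=(C_{FC}-C_E)+\big(\sqrt{C_{FC}}-\sqrt{C_E}\big)^2 .$$

This is the secrecy capacity plus the sphere-packing exponent at Eve's capacity. As $b\to0$, it tends to $a^2$, whereas the unconstrained value is $2a^2$. Zero leakage to even a very weak Eve therefore costs at least half of the link's exponent. On the other hand, a sensor with $d_i\le a_i(a_i-b_i)$ loses nothing.

## IV. Efficient Encoder Design in the Presence of Binary Symmetric Links

We return to the links of [5], with $0<p<q<\frac12$. Write $h$ for binary entropy and $D(t\|q)$ for binary divergence. Put $\delta=1-2q$, and define $g$ and $\Psi$ as in Section III, now with

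$$S=(q-p)L_p,\qquad M=\tfrac\delta2(L_p-L_q).$$

Let $t_s=q+\delta s/2$ and $\Delta(s)=D(t_s\|q)$, whenever $t_s\in[0,1]$. On $[0,2]$, the function $\Delta$ increases from $0$ to $\alpha^*=\delta L_q$, which is the largest possible value of $D_E/n$. Also, $K=\alpha^*+2(S+M)$, and $F(\alpha)=K$ for $\alpha\ge\alpha^*$.

Let $\Gamma$ be the least concave majorant of $g\circ\Delta^{-1}$ on $[0,\alpha^*]$. It is nondecreasing. Define

$$F_-(\alpha)=\alpha+\Gamma(\alpha),\qquad\text{so that}\qquad F_-(0)=(q-p)\log\frac{1-p}p .$$

**Proposition 3.** *For $0\le s\le2$, we have $F(\Delta(s))\ge\Delta(s)+g(s)$. Hence $F\ge F_-$ on $[0,\alpha^*]$.*

The proof uses binary versions of the codes above and is given in Appendix B.

### A. A Bound for All Encoders

Fix a pair of length $n$. Let $X\sim P$, let $Z$ be Eve's output, and draw $X'$ from the posterior given $Z$ under the prior $Q$. Let $\mu,\mu'$ be the means of $X,X'$. Let $J$ be an independent uniform coordinate. Define a random variable $u$ by

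$$\mathbb E[Z_J\mid J,X'_J]=\delta(1-u)X'_J .$$

Equivalently, $\Pr\{Z_J\ne X'_J\mid J,X'_J\}=t_u$. Also put

$$\kappa=\mathbb E[X_JX'_J\mid Z_J\ne X_J],\qquad C=\frac1n\sum_j\operatorname{Cov}(Z_j,X'_j).$$

**Lemma 5.** *The following hold.*

*(a)* $(D_{FC}-D_E)/n\le M\,\mathbb Eu+S(1-\kappa)$.

*(b)* $D_E/n\ge\mathbb E\Delta(u)$.

*(c)* $\kappa\ge\langle\mu,\mu'\rangle/n-2\delta$. *Moreover, there is $\bar\gamma\ge0$ such that*

$$1-\kappa=\mathbb Eu+\frac{1+\delta}\delta\,\bar\gamma,\qquad C\ge4q^2\bar\gamma .$$

*Proof.* Let $W_p,W_q$ be the two channels of length $n$.

(a) Independently for each $j$, set $Y_j=Z_j$ with probability $p/q$, and $Y_j=X_j$ otherwise. Then $Y$ has conditional law $W_p(\cdot|X)$. Since $W_q$ is a degraded version of $W_p$, we have $I(X;Z)\le I(X;Y)$. Thus $H(Z)-H(Y)\le n(h(q)-h(p))$. Also,

$$\frac{Q_Y(Y)}{Q_Z(Z)}=\mathbb E\Big[\frac{W_p(Y|X')}{W_q(Z|X')}\,\Big|\,Y,Z\Big].$$

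Put $t=\Pr\{Z_J\ne X'_J\}$ and $t'=\Pr\{Y_J\ne X'_J\}$. Then $-\frac1n\mathbb E\log W_p(Y|X')=h(p)+L_p(t'-p)$, and similarly for $W_q$. Jensen's inequality gives

$$(D_{FC}-D_E)/n\le L_p(t'-p)-L_q(t-q).$$

The event $Y_J\ne Z_J$ has probability $q-p$, and on it $Y_J=X_J=-Z_J$. Hence $t'=t-(q-p)\kappa$. Substituting this and $t-q=\frac\delta2\mathbb Eu$ proves (a).

(b) As in Lemma 3(b), $D_E$ is the divergence of the law of $(X',Z)$ from $Q\times W_q$. By the chain rule,

$$D_E\ge-H(Z|X')-\mathbb E\log W_q(Z|X').$$

Now use $H(Z|X')\le\sum_jH(Z_j|X'_j)$.

(c) The posterior mean $f(z)$ is the gradient of the convex function

$$\frac2{L_q}\log\sum_xQ(x)e^{L_q\langle x,z\rangle/2}.$$

Write $f_j(Z)=A_j+\gamma_jZ_j$, where $A_j$ and $\gamma_j$ depend only on the other coordinates of $Z$. We have $f_j(Z)=\tanh(\eta_j+L_qZ_j/2)$ for some $\eta_j\in[-\infty,\infty]$ that depends only on those coordinates. Therefore $0\le\gamma_j\le\tanh(L_q/2)=\delta$.

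Put $\bar\gamma=\mathbb E\gamma_J$. The noise in coordinate $j$ is independent of $(X,A_j,\gamma_j)$. Hence $\kappa=\mathbb E[X_JA_J]-\bar\gamma$, and

$$\mathbb E[X_JX'_J]=\kappa+(1+\delta)\bar\gamma,\qquad \mathbb E[Z_JX'_J]=\delta\kappa+(1+\delta)\bar\gamma.\tag{8}$$

Since $\mathbb E[Z_JX'_J]=\delta(1-\mathbb Eu)$, the stated identity follows.

Let $\tilde X$ be an independent copy of $X$, and couple their outputs as follows. Independently for each $j$, set $(Z_j,\tilde Z_j)=(X_j,\tilde X_j)$ with probability $\delta$. Otherwise set both equal to one fair sign. The pair $(Z,\tilde Z)$ is exchangeable and $f$ is monotone, so

$$0\le\mathbb E\langle Z-\tilde Z,f(Z)\rangle=\delta\sum_j\mathbb E\big[(X_j-\mu_j)(A_j+\gamma_jX_j)\big].$$

Let $\bar c=\frac1n\sum_j\operatorname{Cov}(X_j,X'_j)$. Then $\bar c=\mathbb E[(X_J-\mu_J)(A_J+\delta\gamma_JX_J)]$, so

$$\bar c\ge-(1-\delta)\,\mathbb E[(1-\mu_JX_J)\gamma_J]\ge-(1-\delta)\min\{\delta,2\bar\gamma\}.$$

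The last step holds because $1-\mu_JX_J$ lies in $[0,2]$ and has mean at most one. By (8),

$$\kappa=\frac{\langle\mu,\mu'\rangle}n+\bar c-(1+\delta)\bar\gamma\ge\frac{\langle\mu,\mu'\rangle}n-2\delta,$$

and $C=\delta\bar c+(1-\delta^2)\bar\gamma\ge(1-\delta)^2\bar\gamma=4q^2\bar\gamma$. ∎

**Theorem 2.** *Consider a BSC link with $0<p<q<\frac12$.*

*(i) For $0\le\alpha\le\alpha^*$,*

$$F_-(\alpha)\le F(\alpha)\le\min\{2,\,1+3\delta\}\,F_-(\alpha).$$

*(ii) If $s\in(1,2]$ satisfies*

$$8q^2\delta(s-1)(S+M)\ge(1-q)\,S\,(L_q-L_{t_s}),\tag{9}$$

*then $F(\Delta(s))=F_-(\Delta(s))=\Delta(s)+(S+M)s$.*

*Proof.* The lower bounds are Proposition 3. For the upper bounds, fix a pair and write $\alpha=D_E/n$. Each bound on $D_{FC}/n$ below is continuous and nondecreasing in $\alpha$, so it passes to $F$.

*The factor two.* Lemma 5(b) and convexity give $\mathbb Eu\le\Delta^{-1}(\alpha)$. Since $\kappa\ge-1$, Lemma 5(a) gives

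$$D_{FC}/n\le\alpha+M\Delta^{-1}(\alpha)+2S\le F_-(\alpha)+S\le2F_-(\alpha).$$

*The factor $1+3\delta$.* We may assume $\delta\le\frac13$. The random variables $X'_J-\mu'_J$ and $\mu'_J$ are orthogonal in $L^2$. Their squared norms $w_1,w_2$ sum to one. Let $u_1,u_2$ be the coefficients of the projection of $uX'_J$ on them, with $u_k=0$ when $w_k=0$. Then

$$\mathbb Eu=w_1u_1+w_2u_2,\qquad \langle\mu,\mu'\rangle/n=w_2(1-u_2).$$

Pinsker's inequality gives $\Delta(u)\ge\delta^2u^2/2$. By Bessel's inequality and Lemma 5(b),

$$w_1u_1^2+w_2u_2^2\le\mathbb Eu^2\le2\alpha/\delta^2 .$$

Parts (a) and (c) of Lemma 5, with the calculation in (6), now give

$$D_{FC}/n\le\alpha+\Psi(2\alpha/\delta^2)+2\delta S.\tag{10}$$

We next compare $\Psi$ with $\Gamma$. On $[q,1-q]$, the second derivative of $D(\cdot\|q)$ is at most $4/(1-\delta^2)$. Hence

$$\Delta(s)\le\frac{\delta^2s^2}{2(1-\delta^2)},\qquad 0\le s\le2 .$$

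Put $v=2(1-\delta^2)\alpha/\delta^2$. Since $\alpha\le\Delta(2)$, we have $v\le4$. Because $s_2<2$, (3) shows that $\Psi(v)=\mathbb Eg(s)$ for some random $s\in[0,2]$ with $\mathbb Es^2=v$. This $s$ has $\mathbb E\Delta(s)\le\alpha$, so $\Psi(v)\le\Gamma(\alpha)$. Concavity and $\Psi(0)\ge0$ give $\Psi(2\alpha/\delta^2)\le\Psi(v)/(1-\delta^2)$. Thus (10) yields

$$D_{FC}/n\le\Big(\frac1{1-\delta^2}+2\delta\Big)F_-(\alpha)\le(1+3\delta)F_-(\alpha).$$

*Part (ii).* We use the identity

$$\Delta(u)=\Delta(s)+\Delta'(s)(u-s)+D(t_u\|t_s),\qquad \Delta'(s)=\tfrac\delta2(L_q-L_{t_s})>0 .$$

Put $\theta=\delta(s-1)$ and $U=\mathbb E[Z_J|J,X'_J]$, so that $U+\theta X'_J=\delta(s-u)X'_J$. Apply Pinsker's inequality, and then $\operatorname{Var}(A+B)\ge4\operatorname{Cov}(A,B)$ conditionally on $J$. This gives

$$\mathbb ED(t_u\|t_s)\ge\tfrac12\mathbb E(U+\theta X'_J)^2\ge2\theta C\ge8q^2\theta\bar\gamma .$$

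Lemma 5 therefore yields

$$\alpha\ge\Delta(s)+\Delta'(s)(\mathbb Eu-s)+8q^2\theta\bar\gamma,$$

$$D_{FC}/n\le\alpha+(S+M)\,\mathbb Eu+\frac{1+\delta}\delta S\bar\gamma .$$

Eliminate $\mathbb Eu$, and put $\lambda=(S+M)/\Delta'(s)$. We obtain

$$D_{FC}/n\le\alpha+(S+M)s+\lambda(\alpha-\Delta(s))+\Big[\frac{1+\delta}\delta S-8q^2\theta\lambda\Big]\bar\gamma .$$

Condition (9) says that the bracket is nonpositive. Drop that term, pass to $F$, and set $\alpha=\Delta(s)$. ∎

By Lemma 1, the factor in Theorem 2(i), maximized over the links, also bounds the loss of these codes in a network.

### B. Numerical Examples and Discussion

Suppose that the sensors test $\mathcal N(0,1)$ against $\mathcal N(1,1)$, as in [5], so that $d_i=\frac12$. Take $p=0.01$ and $q=0.1$. Each sensor then contributes at least $S=0.09\log99\approx0.41$ to the exponent while $\mathcal D_E\to0$ (Appendix C). Sample-by-sample binary quantizers contribute zero at zero leakage. Even with a noiseless link and no secrecy constraint, their best contribution is numerically about $0.32$.

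Condition (9) is a requirement of a very noisy Eve and a large budget. For $p=0.45$ and $q=0.47$, it holds for $1.65\le s\le2$, which determines $F$ exactly for $\alpha\ge0.7\alpha^*$. As $p,q\to\frac12$ with $(1-2p)/(1-2q)$ fixed, it tends to $s\ge s_2$, the whole third branch of (3).

The remaining gap at $\alpha=0$ is tied to the rate–distance problem for binary codes.

**Proposition 4.** *Fix $q$, and suppose that $F(0)=F_-(0)$ for all sufficiently small $p$. Then binary codes of any fixed rate above $\log2-h(q)$ have relative distance at most $q+o(1)$. If this holds for every $q$, the Gilbert–Varshamov bound is asymptotically tight.*

*Proof.* Take such codes $\mathcal C$, with distance at least $\beta n$ for infinitely many $n$. Give the codewords independent fair signs $\sigma_x$. For small $\eta>0$, discard from $W_q(\cdot|x)$ the outputs within distance $(q-\eta)n$ of $x$. This removes mass $o(1)$, and each remaining probability is at most $e^{-n(h(q)-\eta L_q)}$. By the Cauchy–Schwarz inequality,

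$$\mathbb E\Big\|\frac1{|\mathcal C|}\sum_x\sigma_xW_q(\cdot|x)\Big\|_1\le\Big(\frac{2^ne^{-n(h(q)-\eta L_q)}}{|\mathcal C|}\Big)^{1/2}+o(1)\to0 .$$

So, for some choice of signs, the uniform laws $P,Q$ on the two sign classes satisfy $\|P_Z-Q_Z\|_1\to0$. By (11) in Appendix B with $s=0$, we get $D_E=o(n)$.

At the FC, $-\log Q_Y(Y)\ge L_p(\beta n-d_H(X,Y))$, where $d_H$ is Hamming distance. Since $H(Y)\le n\log2$, it follows that $F(0)\ge(\beta-p)L_p-\log2$. Compare this with $F_-(0)=(q-p)L_p$ and let $p\to0$. We obtain $\beta\le q$. ∎

## V. Conclusion

We determined the optimal tradeoff between the FC's miss exponent and Eve's divergence for conditionally independent sensors with separate, keyless, wideband Gaussian links. It is optimal for each sensor to decide locally and to send that decision with randomized orthogonal and antipodal signals. The secrecy budget is then divided by a concave program. For BSCs, the analogous codes are within a factor $\min\{2,1+3(1-2q)\}$ of optimal, and they are optimal under (9). We leave open the exact BSC curve outside that range, and the exact curve for Gaussian links of finite bandwidth, where (7) remains an upper bound.

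## Appendix A: A Constraint on Eve's Miss Exponent

We prove the last assertion of Lemma 1. The first inequality in (2) also holds for Eve, so the divergence constraint implies the exponent constraint.

Conversely, take a scheme that satisfies the exponent constraint, and fix $\varepsilon>0$. Let $\ell_i$ be Eve's log-likelihood ratio on link $i$. The test that accepts $H_0$ when $\sum_i\ell_i>T(\alpha+\varepsilon)$ has miss probability at most $e^{-T(\alpha+\varepsilon)}$. Its false-alarm probability must therefore exceed some $2c>0$ along a subsequence. We work along this subsequence, with probabilities taken under $H_0$.

On a Gaussian link, $\ell_i$ is $2b_i\sqrt T$-Lipschitz. On a BSC link, it changes by at most $2L_{q_i}$ when one bit changes. The Gaussian Poincaré and Efron–Stein inequalities give $\operatorname{Var}(\ell_i|X_i)=O(T)$. Put $\phi_i=\mathbb E[\ell_i|X_i]$. By Chebyshev's inequality, for large $T$,

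$$\Pr\Big\{\sum_i\phi_i\le T(\alpha+2\varepsilon)\Big\}>c .$$

Choose $\tau_i$ with $\Pr\{\phi_i<\tau_i\}\le c/N\le\Pr\{\phi_i\le\tau_i\}$. With probability at least $1-c$, we have $\phi_i\ge\tau_i$ for all $i$. Hence $\sum_i\tau_i\le T(\alpha+2\varepsilon)$.

Define a new null law $H_0'$ by conditioning each sensor on $\{\phi_i\le\tau_i\}$. The sensors remain independent and the channels are unchanged. The law of each sensor has density at most $N/c$ relative to its law under $H_0$. This has three consequences.

- The FC's false-alarm probability still tends to zero.
- Eve's divergence from $H_1$ is at most $\sum_i\tau_i+N\log(N/c)$.
- The samples and input of sensor $i$ have divergence at most $Td_i+o(T)$ from $H_1$. This follows from the $L^1$ law of large numbers for the log-likelihood ratio of the samples.

Applying the argument for (2) to $H_0'$ and $H_1$ bounds the FC's exponent by $\Phi(\alpha+2\varepsilon)$. Let $\varepsilon\to0$. ∎

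## Appendix B: Proofs for Lemma 4 and Proposition 3

*Proof of Lemma 4.* The density of $O_c$ relative to $\mathcal N$ is $\Lambda=\frac1m\sum_j\lambda_j$, where $\lambda_j=e^{c\sqrt n\,y_j-c^2n/2}$.

Under $O_c$, we may assume by symmetry that the first vector is sent. Then $\lambda_1=e^{c^2n/2+c\sqrt nG_1}$, and the other $\lambda_j$ have mean one. Jensen's inequality gives

$$\mathbb E\log(\lambda_1/m)\le D(O_c\|\mathcal N)\le\mathbb E\log(1+\lambda_1/m).$$

For $v\le c$, both bounds are $\frac n2(c^2-v^2)+O(\sqrt n)$.

The second limit is immediate if $v=0$. Let $0<v\le c$ and work under $\mathcal N$. Since $\mathbb E\max_jG_j\sim\sqrt{2\log m}$, keeping only the largest term gives $\mathbb E\log\Lambda\ge-\frac n2(c-v)^2-o(n)$. For the reverse bound, put $\rho=v/c\le1$. Then

$$\mathbb E\log\Lambda\le\frac1\rho\log\big(m^{1-\rho}\,\mathbb E\lambda_1^\rho\big)=-\frac n2(c-v)^2+O(1).$$

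Finally, let $v>c$. For $0<\rho\le1$, the inequality $\log(1+x)\le x^\rho/\rho$ gives

$$D(O_c\|\mathcal N)\le\rho^{-1}e^{n\rho((1+\rho)c^2-v^2)/2}.$$

This is exponentially small when $\rho$ is small. By Pinsker's inequality, so are $\mathbb E_{\mathcal N}|\Lambda-1|$ and $\mathcal N\{\Lambda<\frac12\}$. Where $\Lambda\ge\frac12$, we have $-\log\Lambda\le2|\Lambda-1|$. Elsewhere, $-\log\Lambda\le-\frac1m\sum_j\log\lambda_j$, and this bound has second moment $O(n^2)$. The Cauchy–Schwarz inequality shows that $D(\mathcal N\|O_c)$ is exponentially small. ∎

*Proof of Proposition 3.* We use the soft-covering lemma [9], [21] in the following form. Draw $\lceil e^{nR}\rceil$ codewords with i.i.d. letters, where $R$ exceeds the mutual information of one letter across a given discrete memoryless channel. Then the expected $\ell_1$ distance between the output law of a uniform codeword and the corresponding i.i.d. output law is exponentially small.

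Write $P_t,Q_t$ for output laws over a BSC with crossover probability $t$, and take $t=t_s$. The laws $P_q$, $Q_q$ and $Q_t$ give every point mass at least $q^n$. On such laws, $A\mapsto D(A\|Q_q)$ is $n\log(1/q)$-Lipschitz in $\ell_1$. Convexity gives $D(Q_t\|Q_q)\le n\Delta(s)$. Thus every pair satisfies

$$D_E\le n\Delta(s)+n\log(1/q)\,\|P_q-Q_t\|_1.\tag{11}$$

*Case $0\le s<1$.* Let $P$ and $Q$ be uniform on independent random codes with fair letters. Their rates are $\log2-h(q)+\varepsilon$ and $\log2-h(t)+\varepsilon$ respectively. By soft covering, both $P_q$ and $Q_t$ are close to uniform, so the last term of (11) has exponentially small mean.

Let $m$ be the size of the second code, and put $\rho=L_t/L_p\in(0,1)$. For each $y$, averaging over that code gives

$$\mathbb E\,Q_p(y)^\rho\le m^{1-\rho}2^{-n}\big(p^\rho+(1-p)^\rho\big)^n .$$

Our choice of $\rho$ gives $\log(p^\rho+(1-p)^\rho)=(1-\rho)h(t)-\rho D(t\|p)$. By Jensen's inequality,

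$$-\tfrac1n\mathbb E\log Q_p(y)\ge\log2+D(t\|p)-\tfrac{1-\rho}\rho\,\varepsilon-o(1).$$

Also $\frac1nH(P_p)\le\log2-h(q)+h(p)+\varepsilon+o(1)$. Since the codes are independent,

$$\tfrac1n\mathbb ED_{FC}\ge D(t\|p)+h(q)-h(p)-\varepsilon/\rho-o(1).$$

Direct expansion shows that $D(t\|p)+h(q)-h(p)=\Delta(s)+S+Ms$.

*Case $1\le s\le2$.* Let $Q$ be the point mass at the all-ones word. Let $P$ be uniform on a random code of rate $h(t)-h(q)+\varepsilon$, whose letters equal $-1$ with probability $s/2$. The corresponding i.i.d. output law at Eve is $Q_t$. So the last term of (11) again has exponentially small mean.

At the FC, $D_{FC}=\mathbb E_PD(W_p(\cdot|X)\|Q_p)-I(X;Y)$, and $I(X;Y)$ is at most the logarithm of the code size. Hence

$$\tfrac1n\mathbb ED_{FC}\ge\tfrac s2K-h(t)+h(q)-\varepsilon-o(1).$$

Since $\Delta(s)=\frac s2\alpha^*-h(t)+h(q)$, the right side equals $\Delta(s)+(S+M)s-\varepsilon-o(1)$.

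In both cases, $(\mathbb ED_E/n,\mathbb ED_{FC}/n)$ lies in the convex set $\mathcal R$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

## Appendix C: Vanishing Total Divergence at Eve

Let $S_i$ be the constant $S$ of link $i$ if Eve's link is noisier, and zero otherwise. We show that $\sum_i\min\{d_i,S_i\}$ is attainable with $\mathcal D_E\to0$, for either kind of link. Sensors with $\min\{d_i,S_i\}=0$ send a constant.

Fix a small $\varepsilon>0$. For each other link and all large $n$, there is a pair with $D_E$ exponentially small and $D_{FC}\ge n(S_i-\varepsilon)$.

- On a Gaussian link, use two orthogonal codes on disjoint coordinates, both with a parameter $v$ slightly above $b$. Lemma 4 applies, and $D_{FC}/n\to a(a-v)$.
- On a BSC link, use the random codes of Appendix B with $s=0$. Markov's inequality and $D_{FC}\le nK$ give one realization with both properties.

Use these pairs in the scheme of Lemma 1, with $n=\lfloor\sqrt T\rfloor$. Each link contributes at most $\lfloor T/n\rfloor D_E\to0$ to $\mathcal D_E$.

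The FC's log-likelihood ratio $\ell$ for one block has second moment $O(n^2)$ under $P$. On a BSC link, this holds because $|\ell|\le nL_p$. On a Gaussian link, $\mathbb Ee^{-\ell}=1$, and convexity of the $\chi^2$ divergence gives $\mathbb Ee^{\ell}\le e^{4a^2n}$. The sum over the blocks therefore has variance $O(Tn)=o(T^2)$.

Let the FC compare this sum with $T(S_i-2\varepsilon)$. As a test between the two local decisions, this has vanishing false-alarm probability by Chebyshev's inequality, and miss probability at most $e^{-T(S_i-2\varepsilon)}$. The rest of the proof of Lemma 1 is unchanged. Let $\varepsilon\to0$ slowly. ∎
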